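# Redundancy Bias in Post-Training: Bounded Rollout Groups Suffice for Pass@K on Reasoning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training reweights the chains of thought (CoTs) that a base model already has, and exploration is meant to keep those that raise pass@K. Unbiased pass@K training needs at least $K$ rollouts per question. We study the tree model of Bu et al. (2025), extended so that CoTs that share a step also share its errors, and prove that the group size need not grow with $K$.

An explicit advantage with two rollouts attains a $1/e$ fraction of the best possible pass@K, for every $K$ and every tree. With $G$ rollouts, an explicit advantage attains a $1-O(\log G/G)$ fraction of the best policy's pass@K, and this rate is optimal among concave objectives. In contrast, REINFORCE, RAFT, GRPO and rejection of easy questions can be held to a fraction $O(G/K)$ under every KL coefficient. Every method based on population rewards can be held to $O(\log K/K)$. When the tree is visible, two forked rollouts per question recover the optimum to any accuracy.

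## 1 Introduction

Reinforcement learning with verifiable rewards (RLVR) often raises pass@1 while lowering pass@K at large $K$ (Yue et al., 2025). Bu et al. (2025) explain this in a tree-structured Markov chain: different instances need different CoTs, and training forgets the rare ones. They show that rejecting easy questions, KL regularization and Gibbs sampling can keep rare CoTs alive.

Their analysis assumes that distinct CoTs are correct independently, and leaves correlation open. Correlation changes what exploration must do. A thousand rewordings of one flawed argument are worth one attempt, so training has to learn which CoTs fail together.

This appears to need large groups. With $G$ rollouts per question, an advantage rule can only optimize a polynomial of degree $G$ in the pass rate (Davis and Recht, 2025), whereas pass@K has degree $K$. We therefore ask:

*Can training on a few rollouts per question prepare a model for arbitrarily many attempts at test time?*

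Three phenomena frame the question.

**Phenomenon 1: Errors Are Inherited.** An invalid step spoils every CoT that continues it.

**Phenomenon 2: Average Rewards Hide Redundancy.** A CoT's average reward is the same whether its risky step is shared or private.

**Phenomenon 3: Small Groups Do Not Determine Pass@K.** For $K$ arbitrary events, the intersections of at most $G\le\sqrt K$ of them determine the probability of the union only up to a factor of order $K/G^2$ (Linial and Nisan, 1990).

We show that the first phenomenon lets training get around the third.

*On a tree, every policy can be thinned, at little cost in pass@K, until its pass rate is rarely much above $1/K$. A polynomial of bounded degree then measures its pass@K accurately.*

**Our Contributions.**

- Sec. 2 introduces step-level correctness, which contains the independent model of Bu et al. as a special case.
- Sec. 3 shows that standard advantages lose a factor of order $K/G$. It then proves the main result: the optimal relative loss of a concave advantage rule is $\Theta(\log G/G)$, however large $K$ and the tree are.
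- Sec. 4 shows that population rewards lose a factor of order $K/\log K$, and that forked pairs of rollouts remove this loss. It also treats merging states and hidden tasks.

Related work is in App. A, and full proofs are in Apps. B and C.

**Remark on Scope.** The results concern an idealized model with tabular policies, and we report no experiments. Sec. 5 lists what remains open.

## 2 Tree-structured Reasoning with Shared Errors

### 2.1 CoT Correctness as Percolation

**Definition 2.1 (Reasoning tree).** A reasoning tree is a finite rooted tree of depth at most $L$, with a number $a_e\in[0,1]$ on each edge. Vertices are prefixes, edges are steps, and the $n$ leaves are CoTs.

A random instance makes each step $e$ valid independently with probability $a_e$. We set $r(v)=1$ if all steps from the root to $v$ are valid, and $r(v)=0$ otherwise. A CoT $o$ is *correct* if $r(o)=1$. The *population reward* is $R(v)=\mathbb E\,r(v)$. Every tree includes an abstention leaf $\bot$ with $R(\bot)=0$.

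**Why this definition?** Unroll a Markov chain into its tree of prefixes and put all risk on the last step. This gives the independent correctness of Bu et al. Moving risk to earlier steps correlates the CoTs that share them. As in their work, the verifier reports only whether a complete CoT is correct.

### 2.2 Policies and Advantage Rules

Following Bu et al., a policy sees the question state, which is our root, but not which CoTs are correct on the instance. A policy is thus a distribution $\pi$ on CoTs. Its random pass rate and its pass@K are

$$p(\pi)=\sum_o\pi(o)r(o),\qquad \mathrm{pass@}K(\pi)=\mathbb E\big[1-(1-p(\pi))^K\big].$$

For a set $S$ of CoTs, let $\mathrm{pass}(S)$ be the probability that some member is correct. Our two benchmarks are

$$P_K^*=\max_\pi \mathrm{pass@}K(\pi)\ \le\ \mathrm{OPT}_K=\max_{|S|\le K}\mathrm{pass}(S).$$

**Definition 2.2 (Advantage rule).** A rule with $G$ rollouts is a real vector $(b_0,\dots,b_{G-1})$. It draws $o_1,\dots,o_G$ independently from $\pi$ on one instance. Rollout $i$ gets advantage $A_i=r(o_i)b_{c_i}$, where $c_i$ is the number of other correct rollouts.

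A baseline depending on $c_i$ does not change the expected update, so this covers every advantage that is a function of $r(o_i)$ and $c_i$. Define the polynomial $\varphi$ by $\varphi(0)=0$ and

$$K\varphi'(Kp)=\sum_{j=0}^{G-1}b_j\binom{G-1}{j}p^j(1-p)^{G-1-j}.$$

The rule then ascends the objective $J$ given by

$$J(\pi)=\mathbb E\,\varphi(Kp(\pi)),\qquad \frac{\partial J}{\partial\pi(o)}=g_\pi(o):=\mathbb E[A_1\mid o_1=o].\tag{1}$$

Every polynomial of degree at most $G$ that vanishes at zero arises in this way (Davis and Recht, 2025). We call a rule *concave* if $\varphi$ is concave on $[0,K]$.

## 3 Redundancy Bias of RLVR Finetuning: Provable Challenge and Solution

Call a rule *standard* if $b_0>0$ and $0\le b_j\le b_0$ for all $j$. A standard rule never penalizes a success, and it credits a lone success most. REINFORCE, RAFT, GRPO, MaxRL and unbiased pass@k training with $k\le G$ are standard, with or without rejection of all-correct groups (App. B.1).

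**Theorem 3.1 (Failure of Standard Rules).** For $K\ge4G$ there is a tree with $P_K^*\ge1/4$ on which the following holds for the base model $\pi_0\propto R$. For every standard rule and every $\beta\ge0$, each maximizer of $J(\pi)-\beta\,\mathrm{KL}(\pi\|\pi_0)$ has pass@K at most $(4G+1)/K$.

***Sketch of Proof.*** Offer $4G$ easy ideas, each with many rewordings, and $K$ rare ideas that are half as accurate. A group seldom repeats the least used easy idea, so that idea always has a larger gradient than a rare one.

**Solution 1: Penalize Duplicate Successes.** Rejection gives an easy question weight zero. We give it negative weight. Up to a positive factor, our two-rollout rule is

$$A_1=r(o_1)\Big(1-\frac K2\,r(o_2)\Big),\tag{2}$$

and symmetrically for $A_2$. We normalize it as $\varphi(z)=\frac2e\,(z-z^2/4)$. Its objective is a linear combination of pass@1 and pass@2.

**Theorem 3.2 (Two Rollouts Suffice).** For every $K$ and every reasoning tree, rule (2) satisfies

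$$J(\pi)\le\mathrm{pass@}K(\pi)\ \text{ for all }\pi,\qquad \max_\pi J(\pi)\ge \mathrm{OPT}_K/e.$$

In particular, every maximizer has pass@K at least $\mathrm{OPT}_K/e$.

***Sketch of Proof.*** The first inequality holds pointwise. The second is a budgeted form of the capacity theorem of Lyons (1992).

**Solution 2: A Larger Group of Fixed Size.** A second-moment argument loses a constant factor. Our main theorem removes that loss, with a group size that is still independent of $K$.

**Theorem 3.3 (Sharp Group-Size Law).**

1. For $G\ge100$ and every $K$, there is an explicit concave rule with $G$ rollouts, depending only on $G$ and $K$, such that on every reasoning tree
$$J(\pi)\le\mathrm{pass@}K(\pi)\ \text{ for all }\pi,\qquad \max_\pi J(\pi)\ge\Big(1-\frac{21\ln G}{G}\Big)P_K^*.$$
2. For all sufficiently large $G$ and all $K\ge K_0(G)$, every concave rule with $G$ rollouts has a tree on which some maximizer satisfies
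$$\mathrm{pass@}K(\pi)\le\Big(1-\frac{\ln G}{256\,G}\Big)P_K^*.$$

***Sketch of Proof.*** The key step is the following lemma.

**Lemma 3.4 (Thinning).** Let $0<\theta<1/3$. Any policy $\pi$ can be turned into a policy $\pi'$, by moving mass to $\bot$, so that $Z=Kp(\pi)$ and $Z'=Kp(\pi')$ satisfy

$$\mathbb E[1-e^{-Z'}]\ge(1-3\theta)\,\mathbb E[1-e^{-Z}],\qquad \mathbb E[e^{\theta Z'}-1]\le\mathbb E[1-e^{-Z'}].$$

Thus $Z'$ has an exponential tail whose scale depends on neither $K$ nor the tree. Under such a tail, a Laguerre expansion of degree $O(\theta^{-1}\log\theta^{-1})$ approximates $1-e^{-z}$ from below. For the converse, we show that no concave polynomial does better on both a star and a critical binary tree.

These rules never inspect the tree. It may be an unknown hierarchy of ideas that has nothing to do with literal prefixes. Moreover, $J\le\mathrm{pass@}K$ holds for every distribution of correctness. The tree is used only to show that this lower bound is nearly tight at the optimum.

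Concavity also gives convergence from sampled groups. Let $B=\max_j|b_j|$, and let $\pi_1$ have full support. With a fresh instance in each round, run the softmax natural-gradient update

$$\pi_{t+1}(o)\propto\pi_t(o)e^{-\gamma\ell_t(o)},\qquad \ell_t(o)=\frac1G\sum_{i=1}^G\frac{\mathbf 1\{o_i=o\}(B-A_i)}{\pi_t(o)}.\tag{3}$$

**Corollary 3.5 (On-Policy Training).** Let $D=\ln(1/\min_o\pi_1(o))$ and $\gamma=\sqrt{D/(2B^2nT)}$. For the rules of Thms. 3.2 and 3.3(1), the average $\bar\pi$ of $\pi_1,\dots,\pi_T$ satisfies

$$\mathbb E\,\mathrm{pass@}K(\bar\pi)\ge\max_\pi J(\pi)-B\sqrt{8nD/T}.$$

Here $B\le K^2$ for rule (2), and $B=O_G(K^G)$ in general. Removing abstentions after training can only raise every pass rate.

## 4 Redundancy Bias of Population Rewards: Challenge and Solution

The outcome and process reward models of Bu et al. are functions of the base model and the leaf rewards $R(o)$. So are their Gibbs sampler and its Doob transform. One lower bound covers all of these.

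**Theorem 4.1 (Failure of Population Rewards).** Let $K=2^k$ with $k\ge1$. Consider any method that knows the shape of the tree, the base model $\pi_0\propto R$ and all leaf rewards. It may verify one CoT on each of any number of fresh instances. There is a tree of depth $2k$ with $P_K^*\ge2/5$ on which its $K$ submitted CoTs contain a correct one with probability at most $(1+\log_2K)/K$.

***Sketch of Proof.*** Give every CoT exactly one risky step, and hide the one subtree in which these steps are all distinct.

**Solution: Forked Pairs.** If $o$ and $o'$ fork at $v$ and $R(v)>0$, then

$$\Pr[r(o)=r(o')=1]=R(o)R(o')/R(v).\tag{4}$$

Two outcome rewards therefore reveal how much risk lies before the fork.

**Theorem 4.2 (Forked Pairs Recover the Optimum).** Suppose the shape of the tree is known, and let $\varepsilon,\delta\in(0,1/2)$.

1. A polynomial-time algorithm that verifies at most two CoTs per instance finds, with probability at least $1-\delta$, a set $S$ with $|S|\le K$ and $\mathrm{pass}(S)\ge\mathrm{OPT}_K-\varepsilon$. It uses $O\big(nKL\,\varepsilon^{-3}\log n\,\log(n/\delta)\big)$ verifications.
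2. With $n\ge20K$ CoTs besides $\bot$, any algorithm that makes at most $nK/20$ verifications has expected gap above $1/10$ on some tree, whatever its group size.

At fixed accuracy and in the worst case, unlimited groups thus save at most a factor $L$ and logarithms over pairs.

***Sketch of Proof.*** The derivative of $\mathrm{pass}(S)$ in $\ln R(v)$ is the probability that $v$ is the last common prefix of the correct members of $S$. These derivatives sum to at most one, so relative estimation errors do not accumulate.

The number $n$ need not be exponential in $L$. If a policy $\nu$ satisfies $\nu\le C\pi_0$, rejection sampling extracts $K$ independent draws of $\nu$ from $O(C(K+\log(1/\delta)))$ base samples, with probability at least $1-\delta$. The subtree spanned by the base samples then has $\mathbb E\,\mathrm{OPT}_K\ge(1-\delta)\,\mathrm{pass@}K(\nu)$.

**Merging States and Hidden Tasks.** Finally, replace the tree by any layered directed graph, whose CoTs are the paths from the question state to the last layer. Each instance draws one of $d$ hidden tasks. Given task $j$, the edges are valid independently with probabilities $a_{j,e}$. The tasks may also represent levels of difficulty.

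**Theorem 4.3 (Group Size Follows the Number of Tasks).** Suppose two such models on the same graph give the same probability of being all correct to every set of at most $8d$ CoTs. Then they give the same pass@K to every policy, for every $K$. The statement is false with $2d-2$ in place of $8d$.

## 5 Conclusion, Limitations, and Future Work

When CoTs share errors, useful exploration has to identify redundancy. One rollout per question cannot detect it, and standard advantages correct it only at the scale of the group. Penalizing duplicate successes removes the dependence of the group size on $K$.

Several limits remain:

- Thms. 3.2 and 3.3 assume independent steps on a tree and an unrestricted policy.
- The bound in Cor. 3.5 is polynomial for fixed $G$ but large. We do not claim that small independent groups save rollouts in total.
- The converse in Thm. 3.3 covers concave rules only, and the constants are not optimized.
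- Thm. 4.3 is an identification result. We do not prove a polynomial sample bound for it.

## A Additional Related Work

**Group Size and Pass@K.** Walder and Karkhanis (2025) give unbiased pass@K gradients from at least $K$ rollouts. MaxRL (Tajwar et al., 2026) optimizes a harmonic mixture of pass@k for $k\le G$. Davis and Recht (2025) and Zheng (2026) describe finite-group objectives through Bernstein polynomials. Wu et al. (2025) find two-rollout GRPO competitive with larger groups, and Plyusov et al. (2026) study how finite groups miss rare solutions.

Yang (2026) stresses that $G$ trials expose only $G$ moments of the pass rate, which obstructs the *evaluation* of pass@K. Our results concern its *optimization*. Salmani et al. (2026) use correlations between candidates to prune for pass@k at test time. We know of no earlier approximation guarantee for pass@K training with a group size independent of $K$.

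**Percolation and Covering.** Lyons (1992) showed that capacity determines the survival probability of tree percolation within a factor of two. The first-hit calculation in App. B.2 is that of Benjamini, Pemantle and Peres (1995). Lemma 3.4 loses only a $3\theta$ fraction and controls an exponential moment. Its greedy selection is in the spirit of the covering lemma of Córdoba and Fefferman (1975).

**Identification.** Identity (4) is the basis of network loss tomography (Cáceres et al., 1999). Thm. 4.2 adds a sample allocation that is accurate for all sets of $K$ CoTs at once. Eliminating mixture components by linear factors is a known device for product distributions (Chen and Moitra, 2019). Thm. 4.3 adapts it to the case where only whole paths are observed.

## B Details and Proofs of RLVR Finetuning

Order the leaves by depth-first search. For $R(o)>0$, write $\mathbb E_o$ and $\Pr_o$ for conditioning on $r(o)=1$. We use the following *renewal property*: under $\Pr_o$, the rewards of the leaves before $o$ are independent of those after $o$. Indeed, once the path to $o$ is valid, the two families depend on disjoint sets of edges.

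We also use that, for $0\le z\le K$,

$$1-e^{-z}\le1-(1-z/K)^K\le(1+1/K)(1-e^{-z}).\tag{5}$$

The upper bound follows from $e^z(1-z/K)^K\ge(1-z^2/K^2)^K\ge1-z^2/K$ and $z^2\le e^z-1$.

### B.1 Proof of Theorem 3.1

We first list the coefficients of the standard rules.

| Rule | $b_j$ |
|---|---|
| REINFORCE | $1$ |
| RAFT averaged over successes, MaxRL | $G/(j+1)$ |
| pass@k with $k\le G$ | $k\binom{G-1-j}{k-1}/\binom{G-1}{k-1}$ |
| GRPO with $G\ge2$ | $\sqrt{(G-1-j)/(j+1)}+\sqrt{j/(G-j)}$ |

For GRPO, $b_0=b_{G-1}=\sqrt{G-1}$. For the other $j$, Cauchy–Schwarz gives $b_j^2\le(G-1)\big(\frac1{j+1}+\frac1{G-j}\big)\le G-1$. For $G\ge2$, rejecting all-correct groups leaves a centered rule unchanged and sets $b_{G-1}=0$ in an uncentered one.

Give the root $4G$ easy steps of validity $1/K$, each followed by $K^2$ alternative steps of validity one. Add $K$ rare leaves of validity $1/(2K)$. By (5), the uniform policy on the rare leaves has pass@K at least $1-\exp(-(1-e^{-1})/2)>1/4$.

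Let $\pi$ be a maximizer. Some easy family $F$ has $\pi(F)\le1/(4G)$. Given that $F$ is correct, another rollout is correct with probability at most $\pi(F)+1/K\le1/(2G)$. So all $G-1$ other rollouts fail with probability above $1/2$. For $o\in F$ and rare $o'$, this gives

$$g_\pi(o)>\frac{b_0}{2K}\ge g_\pi(o').$$

If $\beta=0$, the rare leaves therefore have no mass. If $\beta>0$, first-order optimality gives $\pi\propto\pi_0e^{g_\pi/\beta}$, so

$$\pi(\text{rare})\le\frac{\pi_0(\text{rare})}{\pi_0(F)}\,\pi(F)\le\frac1{2K}.$$

In both cases, pass@K is at most $4G/K+K\pi(\text{rare})/(2K)\le(4G+1)/K$. ∎

### B.2 Proof of Theorem 3.2

We have $1-z/4\le\frac12e^{1-z/2}$ and $ze^{-z/2}\le1-e^{-z}$ for $z\ge0$. Hence $\varphi(z)\le1-e^{-z}$, and (5) gives $J\le\mathrm{pass@}K$.

Take an optimal set $S$, without leaves of reward zero, and let $\tau$ be its first correct member. For $o\in S$, put $\lambda(o)=\Pr_o[\tau=o]\le1$. Let $\pi(o)=\lambda(o)/K$, with the remaining mass on $\bot$. Then $Z=Kp(\pi)$ has mean $\sum_o\Pr[\tau=o]=\mathrm{OPT}_K$.

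For each $o'\in S$, renewal gives

$$\sum_{o\le o'}\lambda(o)\,\mathbb E[r(o)r(o')]=\sum_{o\le o'}\Pr[\tau=o,\ r(o')=1]=R(o').$$

Therefore $\mathbb EZ^2\le2\sum_{o'}\lambda(o')R(o')=2\,\mathrm{OPT}_K$, and $J(\pi)\ge\frac2e(1-\frac12)\mathrm{OPT}_K$. ∎

### B.3 Proof of Lemma 3.4

Move the mass of all leaves of reward zero to $\bot$, and ignore these leaves. Put $\lambda=K\pi$. Going from the last leaf to the first, define

$$U_o=\sum_{o'>o}\lambda'(o')r(o'),\qquad q_o=\mathbb E_oe^{-U_o},\qquad \lambda'(o)=\min\Big\{\lambda(o),\ \max\Big(0,\ln\frac{q_o}{3\theta}\Big)\Big\}.$$

Let $\pi'=\lambda'/K$, with the remaining mass on $\bot$. By construction,

$$\lambda'(o)<\lambda(o)\ \Rightarrow\ e^{-\lambda'(o)}q_o\le3\theta,\qquad\quad \lambda'(o)>0\ \Rightarrow\ e^{-\lambda'(o)}q_o\ge3\theta.\tag{6}$$

**First inequality.** Let $E$ be the event that some leaf with $\lambda'<\lambda$ is correct, and let $\tau$ be the first such correct leaf. Renewal and (6) give

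$$\mathbb E[e^{-Z'};\tau=o]\le\Pr[\tau=o]\,e^{-\lambda'(o)}q_o\le3\theta\Pr[\tau=o].$$

Summing over $o$,

$$\mathbb E[1-e^{-Z'};E]\ge(1-3\theta)\Pr[E]\ge(1-3\theta)\,\mathbb E[1-e^{-Z};E].$$

Outside $E$ we have $Z'=Z$, so the first inequality follows.

**Second inequality.** Let $f(z)=e^{\theta z}+e^{-z}-2$. We must show that $\mathbb Ef(Z')\le0$. Put $m_o=\mathbb E_oe^{\theta U_o}$ and

$$I_o=\mathbb E_o\big[f(\lambda'(o)+U_o)-f(U_o)\big]=\int_0^{\lambda'(o)}\big(\theta e^{\theta y}m_o-e^{-y}q_o\big)\,dy.$$

Telescoping over the leaves and using renewal,

$$\mathbb Ef(Z')=\sum_oR(o)I_o,\qquad \mathbb E_of(U_o)=\sum_{o'>o}\Pr\nolimits_o[r(o')=1]\,I_{o'}.$$

We prove $I_o\le0$ by backward induction. The induction hypothesis and the second identity give $m_o+q_o\le2$. If $\lambda'(o)=0$, then $I_o=0$. Otherwise, for $0\le y\le\lambda'(o)$, (6) gives $e^{-y}q_o\ge3\theta$, and hence $e^{\theta y}\le(3\theta)^{-\theta}\le3/2$. The integrand is therefore at most $3\theta-3\theta=0$. ∎

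### B.4 Proof of Theorem 3.3(1)

We use three facts about the Laguerre polynomials $\mathcal L_j(x)=\sum_k\binom jk(-x)^k/k!$ (Szegő, 1975):

- They are orthonormal for $e^{-x}dx$ on $[0,\infty)$.
- $|\mathcal L_j(x)|\le e^{x/2}$ for $x\ge0$.
- $(1-s)\sum_{j\ge0}s^j\mathcal L_j(x)=e^{-xs/(1-s)}$ for $0<s<1$.

If $K\le G$, take $\varphi(z)=1-(1-z/K)^K$, which is exact. Assume now that $K>G$. Put $\theta=4\ln G/G<1/5$ and $s=1/(1+2\theta)$. Define the rule by $\varphi(0)=0$ and

$$\varphi'(z)=1-\theta^2-\int_0^zh(y)^2\,dy,\qquad h(y)=(1-s)\sum_{j<\lfloor G/2\rfloor}s^j\mathcal L_j(\theta y).$$

This $\varphi$ is concave and has degree at most $G$.

Let $\delta=s^{\lfloor G/2\rfloor}$. Since $\ln(1+2\theta)\ge1.6\,\theta$ and $\lfloor G/2\rfloor\ge0.49\,G$, we have $\delta\le G^{-3}\le\theta^3/18$. The Laguerre facts give $|h(y)-e^{-y/2}|\le\delta e^{\theta y/2}$, so $|h(y)^2-e^{-y}|\le3\delta e^{\theta y}$. Integrating,

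$$\big|\varphi'(z)-e^{-z}+\theta^2\big|\le\theta^2e^{\theta z}/6\qquad(z\ge0).\tag{7}$$

On $[0,1/\theta]$, (7) gives $\varphi'(z)\le e^{-z}-\theta^2/2$. The right side is negative at $z=1/\theta$, because $\theta<1/5$. By concavity, $\varphi'$ stays negative afterwards. Thus $\varphi'(z)\le e^{-z}$ for all $z\ge0$.

Inequality (7) also gives $\varphi'(z)\ge e^{-z}-2\theta^2e^{\theta z}$. Integrating both bounds,

$$1-e^{-z}-2\theta(e^{\theta z}-1)\le\varphi(z)\le1-e^{-z}.$$

The upper bound and (5) give $J\le\mathrm{pass@}K$. Now apply Lemma 3.4 to a policy attaining $P_K^*$. Using (5) again,

$$J(\pi')\ge(1-2\theta)\,\mathbb E[1-e^{-Z'}]\ge\frac{(1-2\theta)(1-3\theta)}{1+1/K}\,P_K^*\ge\Big(1-5\theta-\frac1K\Big)P_K^*.$$

Finally, $5\theta+1/K\le21\ln G/G$. ∎

### B.5 Proof of Theorem 3.3(2)

Let $w=\varphi'$, which is nonincreasing on $[0,K]$. If $w(0)\le0$, always abstaining is a maximizer, and we are done. Otherwise rescale so that $w(0)=1$. Put

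$$\eta=G^{-1/2},\qquad z_1=\ln G,\qquad t=128\,G/\ln G.$$

**Case 1: $w(z_1)>\eta$.** Take a star with $m=\lceil K/z_1\rceil$ strong leaves of validity $\alpha$ and $K$ weak leaves of validity $\eta\alpha$. Under any policy, some strong leaf $o$ has $K\pi(o)\le z_1$. Uniformly in $\pi$, it has $g_\pi(o)/K\ge\alpha w(z_1)-O(\alpha^2)$ as $\alpha\to0$. Every weak leaf has $g_\pi/K\le\eta\alpha$. So for small $\alpha$, a maximizer ignores the weak leaves and has pass@K at most $m\alpha$.

Spreading half of the mass uniformly over each class instead gives pass@K at least

$$\alpha\big[m(1-e^{-K/(2m)})+\eta K(1-e^{-1/2})\big]-O(\alpha^2).$$

As $K\to\infty$, the bracket divided by $m$ tends to $1-\eta+(1-e^{-1/2})\eta\ln G$. This exceeds $1+\eta$ for large $G$. For $K\ge K_0(G)$ and small $\alpha$, the maximizer therefore attains at most $P_K^*/(1+\eta)$, which suffices.

**Case 2: $w(z_1)\le\eta$.** Take the complete binary tree of depth $L$ with all validities $1/2$. Let $N$ count its correct leaves, and put $\sigma=\mathbb E[N\mid N>0]$. Let $Y$ have the law of $N/\sigma$ given $N>0$, and let $Y^*$ be its size-biased version.

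By Yaglom's theorem for critical branching processes of finite variance, $Y$ converges in law to a standard exponential as $L\to\infty$ (Athreya and Ney, 1972). Since $\mathbb EY=1$, it follows that $\Pr[Y^*>y]\to(1+y)e^{-y}$, uniformly in $y\ge0$.

Polynomials of degree at most $G$ form a finite-dimensional space. So there is $\Lambda=\Lambda(G)$ such that each such polynomial $u$ satisfies

$$\int_{z_1}^\infty|u(y)|e^{-y/t}dy\le2\int_{z_1}^\Lambda|u(y)|e^{-y/t}dy.$$

For large $G$, fix $L=L(G)$ so that

$$\Pr[tY^*<z_1]\le\eta,\qquad \Pr[tY^*>y]\ge\tfrac12e^{-y/t}\ \text{ on }[z_1,\Lambda],\qquad \mathbb E[1-e^{-tY}]<1-\tfrac1{2t}.\tag{8}$$

Take $K\ge\max(\Lambda,2^Lt/\sigma)$. By concavity and symmetry, some maximizer gives each leaf of the binary tree the same mass $x/(\sigma K)$, and gives the rest to $\bot$. Along this family of policies, $dJ/dx=\Pr[N>0]\,\mathbb E\,w(xY^*)$. We claim that this derivative is negative at $x=t$.

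Suppose not, and let $u=-w'$, which is nonnegative on $[0,K]$. Then

$$0\le\mathbb E\,w(tY^*)\le\Pr[tY^*<z_1]+\eta-\int_{z_1}^\Lambda u(y)\Pr[tY^*>y]\,dy.$$

By (8) and the choice of $\Lambda$, we get $\int_{z_1}^\infty|u(y)|e^{-y/t}dy\le8\eta$. Set $V(\xi)=u(z_1+t\xi/2)$. Each Laguerre coefficient of $V$ has absolute value at most

$$\int_0^\infty|V(\xi)|e^{-\xi/2}d\xi\le\frac2t\,e^{z_1/t}\cdot8\eta\le\frac{32\eta}t.$$

For $\xi\ge0$ we have $0<\mathcal L_j(-\xi)\le\sum_k(j\xi)^k/k!^2\le e^{2\sqrt{j\xi}}$. Evaluating the expansion of $V$ on $[-2z_1/t,0]$ gives

$$1-\eta\le\int_0^{z_1}u(y)\,dy\le z_1G\,\frac{32\eta}t\,e^{2\sqrt{2Gz_1/t}}=\frac{\ln^2G}{4\,G^{1/4}}.$$

This is false for large $G$, which proves the claim.

The symmetric maximizer therefore has $x<t$. By (5), its pass@K is at most $(1+1/K)\Pr[N>0]\,\mathbb E[1-e^{-tY}]$. Meanwhile $P_K^*\to\Pr[N>0]$ as $K\to\infty$. The last condition in (8) completes the proof, since $1/(2t)=\ln G/(256G)$. ∎

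### B.6 Proof of Corollary 3.5

This is the usual exponential-weights argument (Auer et al., 2002). Since $\ell_t\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ gives, for every policy $\nu$,

$$\mathrm{KL}(\nu\|\pi_{t+1})-\mathrm{KL}(\nu\|\pi_t)\le\gamma\langle\nu-\pi_t,\ell_t\rangle+\tfrac{\gamma^2}2\langle\pi_t,\ell_t^2\rangle.$$

Given the past, $\mathbb E\,\ell_t(o)=B-g_{\pi_t}(o)$ by (1). Jensen's inequality gives $\mathbb E\langle\pi_t,\ell_t^2\rangle\le4B^2\,\mathbb E[1/\pi_t(o_1)]=4B^2n$. Concavity gives $J(\nu)-J(\pi_t)\le\langle\nu-\pi_t,g_{\pi_t}\rangle$. Summing over $t$ and using concavity once more,

$$J(\nu)-\mathbb EJ(\bar\pi)\le\frac D{\gamma T}+2\gamma B^2n=B\sqrt{8nD/T}.$$

The result follows from $J\le\mathrm{pass@}K$. ∎

## C Details and Proofs of Reward-based Selection

### C.1 Proof of Theorem 4.1

Take the complete binary tree of depth $2k$, and choose a vertex $u$ at depth $k$ uniformly. Give validity $1/K$ to the $k$ edges that leave the path from the root to $u$, and to the $K$ leaf edges below $u$. Give all other edges validity one.

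Every CoT of this binary tree contains exactly one risky edge, so $R(o)=1/K$ whatever $u$ is. Everything the method sees is therefore independent of $u$, and so is its output. In expectation, at most one of its $K$ CoTs lies below $u$. Together they use at most $k+1$ distinct risky edges in expectation, so they succeed with probability at most $(k+1)/K$. The same bound holds for some fixed $u$.

By (5), the uniform policy below $u$ has pass@K at least $1-\exp(-(1-e^{-1}))>2/5$. ∎

### C.2 Proof of Theorem 4.2

**Lemma C.1 (Sensitivity).** Parametrize a tree with positive validities by $y_v=\ln R(v)$. When $S$ has a correct member, let $W$ be the deepest common ancestor of its correct members. Then for each non-root vertex $v$,

$$\partial\,\mathrm{pass}(S)/\partial y_v=\Pr[W=v].$$

*Proof.* The function $\mathrm{pass}(S)$ is affine in each $a_e$. So its derivative in $\ln a_e$ equals the loss from setting $a_e=0$, which is the probability that $W$ lies below $e$. Raising $y_v$ raises $\ln a_e$ on the edge into $v$ and lowers it on each edge out of $v$. Subtracting leaves $\Pr[W=v]$. ∎

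**Part 1.** We obtain error $20\varepsilon$ for $\varepsilon\le1/10$, which suffices after rescaling.

*Estimates.* By Chernoff's bound, $O(\tau^{-1}\varepsilon^{-2}\log(n/\delta))$ samples give an estimate $\hat\mu$ of a Bernoulli mean $\mu$ such that, with probability at least $1-\delta/(2n)$,

$$\hat\mu\ge\tau\ \Rightarrow\ |\ln(\mu/\hat\mu)|\le\varepsilon,\qquad\quad \hat\mu<\tau\ \Rightarrow\ \mu\le2\tau.\tag{9}$$

We make at most $2n$ such estimates, each on fresh instances, and assume that (9) holds for all of them.

First estimate each leaf reward with $\tau=\varepsilon/K$. Keep only the subtree spanned by the leaves with $\hat R\ge\tau$. This lowers $\mathrm{OPT}_K$ by at most $2\varepsilon$.

For each branching vertex $v$, let $l_v$ count the leaves below $v$ that lie outside its largest child subtree. A leaf is counted at most $\log_2n$ times, so $\sum_vl_v\le n\log_2n$. Among the pairs that fork at $v$, choose $(o,o')$ to maximize $\hat R(o)\hat R(o')$. By (4), its joint success probability is $Q_v(y)=e^{y_o+y_{o'}-y_v}$. Estimate this probability with $\tau_v=\varepsilon/(KLl_v)$. The total number of verifications is as claimed.

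*Selection.* The conclusions in (9) are linear constraints on $y$. So are $y_{\rm root}=0$ and $y_{\rm child}\le y_{\rm parent}$. The truth satisfies all of them. Find any feasible $y'$ by linear programming, and output its best set of at most $K$ leaves.

This set can be found by dynamic programming. Let $F_v(k)$ be the least failure probability with $k$ leaves below $v$, given $r(v)=1$. It is the minimum of $\prod_w(1-a_{vw}+a_{vw}F_w(k_w))$ over allocations $\sum_wk_w\le k$ to the children of $v$.

*Analysis.* Fix $S$ with $|S|\le K$, and let $k_v$ count its members below $v$. Then $\sum_vk_v\le KL$, summed over internal vertices. Join the truth to $y'$ by a segment, which remains feasible, and write $\Delta$ for the change along it.

For a leaf, $|\Delta y_o|\le2\varepsilon$. For a branching vertex, $|\Delta y_v|\le4\varepsilon+|\Delta\ln Q_v|$, which is at most $6\varepsilon$ if $\hat Q_v\ge\tau_v$. Other vertices never equal $W$.

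Suppose $\hat Q_v<\tau_v$. At most $k_vl_v$ pairs from $S$ fork at $v$, and each has joint success probability at most $e^{4\varepsilon}Q_v$ along the segment. Hence $\Pr[W=v]\le k_vl_ve^{4\varepsilon}Q_v$. Since $\ln Q_v$ is affine along the segment, $Q_v|\Delta\ln Q_v|$ integrates to $|\Delta Q_v|\le2\tau_v$.

Integrating Lemma C.1 and using $\sum_v\Pr[W=v]\le1$,

$$|\Delta\,\mathrm{pass}(S)|\le6\varepsilon+2e^{4\varepsilon}\sum_vk_vl_v\tau_v\le9\varepsilon.$$

This holds for all $S$ at once, so the output is within $18\varepsilon+2\varepsilon$ of $\mathrm{OPT}_K$.

**Part 2.** Take a star with $n$ leaves. Independently, make each leaf *good* with probability $2K/n$. Good leaves have validity $1/K$, and the others have validity zero. At least $K$ leaves are good with probability at least $1/2$, so $\mathbb E\,\mathrm{OPT}_K\ge(1-e^{-1})/2>0.31$.

A leaf that has never been seen correct is good with posterior probability at most $2K/n$. Verifying it succeeds with probability at most $2/n$. So $T$ verifications discover at most $2T/n$ good leaves in expectation. The expected success of the output is at most $2T/(nK)+2K/n\le0.2$. Some fixed star therefore has gap above $1/10$. ∎

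### C.3 Proof of Theorem 4.3

Join the last layer to a sink by edges of validity one. For a union $H$ of CoTs, let $F(H)$ be the difference between the two models' probabilities that all edges of $H$ are valid. Listing the tasks of both models, with signed weights $c_j$,

$$F(H)=\sum_{j=1}^{2d}c_j\prod_{e\in H}a_{j,e}.$$

By inclusion–exclusion, it suffices to show that $F$ vanishes on every union of CoTs. Suppose not, and take such a union $H$ with $F(H)\ne0$ and the fewest edges. Write $H$ as a union of as few paths as possible, say $k$. By hypothesis, $k>8d$.

*Removable segments.* Each of the $k$ paths has an edge that no other uses. Extend that edge along its path, in both directions, to the nearest vertices shared with another path. Call the resulting segment an *ear*.

The ears are edge-disjoint, and their interior vertices lie on no other path. The first vertex of an ear has at least two outgoing edges in $H$, since the other path through that vertex cannot enter the ear. Likewise, its last vertex has at least two incoming edges.

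Let each vertex independently protect one uniformly random outgoing edge and one uniformly random incoming edge, where these exist. Call an ear *free* if neither of its endpoints protects one of its edges. Each ear is free with probability at least $1/4$, so some choice leaves $2d$ free ears $E_1,\dots,E_{2d}$.

Delete any subcollection of these ears, together with their interior vertices. Every remaining vertex keeps its protected edges. Each remaining edge thus extends to a path from source to sink, so what remains is a union of CoTs.

*Cancellation.* Let $H_0=H\setminus\bigcup_iE_i$ and $\beta_{j,i}=\prod_{e\in E_i}a_{j,e}$. Then

$$\sum_{j=1}^{2d}c_j\prod_{e\in H_0}a_{j,e}\prod_{i=1}^{2d}(\beta_{j,i}-\beta_{i,i})=0,$$

because the factor $i=j$ vanishes in each term. Expanding the last product gives $F(H)$ plus multiples of $F$ on strictly smaller unions of CoTs. These vanish by minimality, so $F(H)=0$, a contradiction.

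*Necessity.* Take a star with $m=2d-1$ leaves, whose common validity is $i/m$ with probability $2^{1-m}\binom mi$. Use the even $i$ in one model and the odd $i$ in the other, so that each has $d$ tasks. An $m$-th finite difference annihilates polynomials of degree below $m$, but no polynomial of degree $m$. The two models therefore agree on all sets of at most $2d-2$ leaves, and differ on $\mathrm{pass}(S)$ for the full set. The uniform policy draws the full set in $m$ attempts with positive probability, so its pass@$m$ differs between the two models. ∎
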